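# Random lattice proteins with a pronounced compact minimum can be folded exactly in quasi-polynomial time

Claude

*Autonomous unpublished manuscript*

**Keywords:** Protein folding; Energy gap; Average-case analysis; Linear programming; Metropolis algorithm

**Abstract**

Šali, Shakhnovich and Karplus (1994) conjectured that a lattice protein folds rapidly exactly when its energy minimum is pronounced. We prove an algorithmic form of the sufficiency claim in their model of independent Gaussian contact energies. Among the conformations of $n$ beads that fill a cube, call the minimum $\gamma$-pronounced if, after each of its contacts is weakened by $\gamma$, it is still a minimum and is at least as deep as the median minimum of a random chain. For every fixed $\gamma>0$, a linear program finds the minimum exactly, in time $\exp(O(\log^3 n))$, for all but a fraction $n^{-10}$ of the chains with this property. For Gaussian chains designed for an arbitrary target, we recover the target's contacts approximately in the same time, provided that dissimilar conformations lie $\Omega(n)$ higher in energy. Finally, at any fixed temperature and with any target-independent move set, there are non-compact targets with such a gap on which the Metropolis algorithm needs $n^{\Omega(\log n)}$ steps.

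## 1. Introduction

A protein has exponentially many conformations, and yet it finds the one of least energy quickly. This is Levinthal's paradox, and it has a computational counterpart. In the lattice model a protein is a self-avoiding chain of $n$ beads in $\mathbb Z^3$, and beads $i,j$ contribute an energy $B_{ij}$ when they touch. Minimizing the total energy is NP-hard even with two types of bead [4]. The best worst-case bound for exact minimization that we know of, also stated for two types, is $\exp(O(n^{2/3}\log n))$ [9]. Which property, then, makes a chain easy to fold?

Šali, Shakhnovich and Karplus [15,16] drew the $B_{ij}$ from a Gaussian distribution, listed the conformations of 27 beads that fill a cube, and ran the Metropolis algorithm. The chains that folded were those whose minimum lay well below the rest of the list. They conjectured that such a *pronounced minimum* is necessary and sufficient for rapid folding. Later simulations suggested polynomial folding times for chains designed to have one [10].

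Clote [7] showed that an upper bound on the mixing time improves as the gap grows. Nakade and Biswas [13] showed that the relaxation time itself cannot improve when the energy of the best conformation alone is lowered. They observed that such a change need not come from any contact energies, and asked about physically better justified ways of widening the gap.

We widen the gap through the contact energies. Take a Gaussian chain, consider its best *compact* (cube-filling) conformation, and strengthen every contact of that conformation by a constant $\gamma>0$. The strengthened contacts do not stand out, since a constant fraction of all pairs of beads still attract each other more than these do on average. We show that, however small $\gamma$ is, the conformation can now be found exactly in time $\exp(O(\log^3 n))$ with high probability. The same holds if nothing is modified and the chain is conditioned on having a $\gamma$-pronounced compact minimum (Theorems 1 and 2). To our knowledge, no earlier result shows that an energy gap yields a faster exact algorithm in this model.

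Our algorithm is a linear program, so this does not show that the Metropolis algorithm is fast. Two further results, for chains designed for a target that need not be compact, address the difference. If the target lies $\Omega(n)$ below all dissimilar conformations, its contacts can be recovered approximately in quasi-polynomial time (Theorem 3). But at a fixed temperature, and with moves chosen independently of the target, the Metropolis algorithm can need $n^{\Omega(\log n)}$ steps in spite of such a gap (Theorem 4).

Our gap condition is an additive relative of Bilu–Linial stability [5]. The closest algorithmic work is that of Angelidakis et al. [1], who use Baker's shifted partitions [3] to show that a linear relaxation is exact on slightly stable planar instances of independent set. El Alaoui and Montanari [8] exploit the small boundaries of boxes for estimation on grids. We borrow both ideas. In those works the geometry is given, whereas here it is the unknown. Linear programming also recovers a hidden Hamiltonian cycle from Gaussian weights [2], but that problem requires a signal of order $\sqrt{\log n}$.

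The new step is Lemma 3. There are too many ways of misfolding a region for a union bound to work when $\gamma$ is small. However, the contacts of a *stable* fragment are determined by its boundary, and they remain the same when the energies are perturbed. This lets us take the union bound over errors on the boundary only.

## 2. Preliminaries

A *conformation* $Y$ places beads $1,\dots,n$ on distinct sites $Y(1),\dots,Y(n)$ of $\mathbb Z^3$, with consecutive beads adjacent. A *contact* is a pair $\{i,j\}$ with $|i-j|>1$ whose beads are adjacent. The set $y$ of contacts is the *contact map*, which we identify with its indicator vector. Writing $B_{ij}=B_0-g_{ij}$, the energy is
$$E(y)=B_0|y|-\langle g,y\rangle .$$
In a *random chain* the $g_{ij}$ are independent standard Gaussians. There are at most $6^n$ contact maps, each with at most $3n$ contacts. Hence a standard Gaussian vector $h$ satisfies
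$$\Pr\big[\max_y|\langle h,y\rangle|>4n\big]\le 2\cdot 6^ne^{-8n/3}\le 2e^{-n/2}.\tag{1}$$

When $n=L^3$ with $L\ge2$, a conformation is *compact* if it fills $\Lambda=\{1,\dots,L\}^3$. Let $\mathcal C$ be the set of compact contact maps. They all have the same size $N<2n$, so $B_0$ plays no part in comparing them.

A compact conformation is easily recovered from its contact map, up to the symmetries of the cube. The contacts and the bonds of the chain form a copy of the grid graph. The differences between a bead's distances to one corner and to the three nearest other corners give its coordinates.

Let $M(h)=\max_{y\in\mathcal C}\langle h,y\rangle$, and let $M_*$ be its median for a standard Gaussian $h$. We call $x\in\mathcal C$ *$\gamma$-stable* for $g$ if
$$\langle g,x-y\rangle\ \ge\ \gamma\,|x\setminus y|=\tfrac{\gamma}{2}\|x-y\|_1\qquad\text{for all }y\in\mathcal C.\tag{2}$$
Equivalently, $x$ maximizes $\langle g-\gamma x,\cdot\rangle$ over $\mathcal C$. At most one $x$ has this property. We call $x$ *$\gamma$-pronounced* if, in addition, $\langle g-\gamma x,x\rangle\ge M_*$.

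A function $\psi(g)\ge0$ *favours* $x$ if it is non-decreasing in $g_e$ for each $e\in x$ and non-increasing in $g_e$ for each $e\notin x$. The indicator of (2) is an example.

We use two standard facts. First, $M$ is $\sqrt N$-Lipschitz, so Gaussian isoperimetry [12] gives
$$\Pr[M(h)\le M_*+s]\ge\Phi(s/\sqrt N)\qquad(s\ge0).\tag{3}$$
Second, a linear program with a rational constraint matrix and an arbitrary real objective can be solved in a number of arithmetic operations polynomial in the bit size of the matrix [19]. Running times count operations on real numbers.

We now define fragments of conformations. The ambient region $\Omega$ is either $\Lambda$ or $\mathbb Z^3$. For a box $I\subseteq\Omega$, let $I_r$ be the set of sites of $\Omega$ within $\ell_\infty$-distance $r$ of $I$. The *shell* of $I$ is $S=I_2\setminus I$. A *filling* $f$ of $I$ places some of the beads on distinct sites of $I_2$, subject to three conditions:

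- every bead on $I_1$ has each of its chain neighbours on an adjacent site;
- at least one bead lies on $S$;
- if $\Omega=\Lambda$, every site of $I_2$ is occupied.

The *boundary* of $f$ is its restriction to $S$. The beads on $I$ are its *core beads*.

**Notations.** The following are used throughout.

$f(p)$: the bead that $f$ places on the site $p$,

$c(f)$: the set of contacts of $f$ that involve a core bead,

$d_f(e)$: the number of core beads of $f$ in the pair $e$,

$\varphi$: the density of a standard Gaussian vector,

$\Phi$: the standard Gaussian distribution function.

## 3. Results

We begin by showing that fillings with the same boundary are interchangeable.

**Lemma 1.** *(a) Fillings of $I$ with the same boundary have the same core beads, and there are at most $6^{|I|}$ of them.*

*(b) Let $Y$ be a conformation in $\Omega$ with a bead on $S$. Its restriction $f$ to $I_2$ is a filling. Replacing $f$ by a filling $f'$ with the same boundary gives a conformation $Y'$ in $\Omega$, and $y-y'=c(f)-c(f')$.*

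**Proof.** Deleting the shell beads cuts the chain into segments. Suppose that a segment contains a core bead. Following the chain from that bead shows that the whole segment lies on $I$, and that it is bonded to a shell bead on $I_1$. Conversely, a segment bonded to a shell bead on $I_1$ has a bead on $I_2\setminus S=I$. So the boundary determines the core beads. Their positions are then given by one step direction per bead. This proves (a).

In (b), $f$ is a filling by definition, and by (a) the replacement only moves the core beads within $I$. Bonds involving a core bead are respected by $f'$. All bonds and contacts that involve no core bead are unchanged. □

Until the end of the proof of Theorem 2 we take $\Omega=\Lambda$. Call a filling $f$ *stable* if
$$\langle g,c(f)-c(f')\rangle\ge\tfrac\gamma2\|c(f)-c(f')\|_1$$
for every $f'$ with the same boundary. By Lemma 1, the restrictions of a conformation with a $\gamma$-stable contact map are stable. The definition also gives the following.

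$(*)$ *If $f$ is stable and $\|g'-g\|_\infty<\gamma/2$, then $c(f)$ is the unique maximizer of $\langle g',\cdot\rangle$ among the sets $c(f')$, where $f'$ has the same boundary as $f$.*

Put
$$R=\lceil 10^7\gamma^{-2}\log n\rceil+1 .$$
If $L<R+3$, exhaustive search takes time $e^{O(R^3)}$, so we assume $L\ge R+3$. For each residue $s$ modulo $R$, cut $\{1,\dots,L\}$ between $t$ and $t+1$ whenever $t\equiv s$ and $2\le t\le L-2$. There is at least one cut, and the pieces have between $2$ and $R+1$ elements. Choosing a residue for each axis partitions $\Lambda$ into boxes. Let $\mathcal B$ list the boxes of all $R^3$ partitions, with repetitions. Then $|\mathcal B|\le n^2$.

Each site lies in exactly $R^3$ of these boxes, and in at most $312R^2$ of their shells. Indeed, it lies in a shell only if a cut passes within distance two of it. This happens in at most $12R^2$ partitions, and in each of them at most $26$ shells contain the site.

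The shell of $I\in\mathcal B$ is a union of slabs of thickness two, one for each face of $I$ that is not on the surface of $\Lambda$. Each slab spans the cross-section of $I_2$, and each axis is perpendicular to at least one slab.

**The algorithm.** Given $g$ and $\gamma$, list the stable fillings $f$ of every $I\in\mathcal B$, and introduce a variable $z_{I,f}\ge0$ for each. Maximize
$$\sum_{I,f}z_{I,f}\sum_{e\in c(f)}d_f(e)\big(g_e-\tfrac\gamma2\big)$$
subject to two families of constraints.

(C1) For each bead, the fillings that have it as a core bead have total weight $R^3$.

(C2) For adjacent sites $p,q$ and beads $i,j$, the sum of $z_{I,f}$ over the $f$ with $f(p)=i$ and $f(q)=j$ is the same for all $I$ with $p,q\in I_2$.

Output the union of the sets $c(f)$ over the fillings of positive weight.

A box has $n^{O(R^2)}$ boundaries. By Lemma 1(a), the running time is therefore $\exp(O(R^3+R^2\log n))$.

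For the analysis, fix a compact conformation $X$ with contact map $x$. The *error* of a filling is the vector $v(f)$ with entries
$$v(f)_e=d_f(e)\,\big(x_e-c(f)_e\big).$$
These lie in $\{0,1,2\}$ for $e\in x$, and in $\{0,-1,-2\}$ otherwise. By Lemma 1(a) and $(*)$, stable fillings with the same boundary have the same error.

The *degree* of a site is its number of neighbours in $\Lambda$. An ordered pair $(p,q)$ of adjacent sites of $I_2$ is a *fault* of $f$ if the beads $f(p),f(q)$ are not adjacent in $X$, or if $p$ and $X(f(p))$ have different degrees. Let $k(f)$ be the number of faults with both sites in the shell. It depends only on the boundary.

If $(p,q)$ is a fault with $p\in I$, then the bead $f(p)$ has different contacts in $f$ and in $X$. Each such core bead contributes at least $1$ to $\|v(f)\|_1$. Therefore
$$\#\{\text{faults }(p,q)\text{ with }p\in I\}\le 6\|v(f)\|_1.\tag{4}$$

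**Lemma 2.** *Let $I\in\mathcal B$. For $k\ge1$, at most $n^{84k}$ boundaries have exactly $k$ faults. If $x$ is $\gamma$-stable, then every stable filling with $k(f)=0$ has $v(f)=0$.*

**Proof.** A *cell* is a $2\times2\times2$ cube of sites contained in $S$. Two cells are neighbours if they share a face. The cells cover $S$. They also form a connected graph, because the cells of one slab do, and any two non-parallel slabs share a cell.

Given a boundary $w$, call a cell *good* if it contains no fault, and put $\rho(p)=X(w(p))$. The map $\rho$ is injective, and on a good cell it preserves adjacency. Every 4-cycle of $\mathbb Z^3$ is a unit square. So $\rho$ sends the three edges at a corner of a good cell to perpendicular unit vectors, and sends parallel edges to equal vectors. Thus it agrees on the cell with a unique isometry of $\mathbb Z^3$.

The isometries of two neighbouring good cells agree on the common face, so they are equal or differ by the reflection in that face. In the second case the two cells would have the same image. Hence the isometry is constant on each connected component of good cells.

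*Case 1: $k\ge1$.* At most $4k$ cells are bad. There are at most $n^{4k}$ choices for the set of bad cells, and at most $n^{32k}$ for the beads on them. Every component of good cells has a bad neighbour, so there are at most $24k$ components. Each has at most $48n\le n^2$ possible isometries. These choices determine $w$, which gives the bound $n^{84k}$.

*Case 2: $k=0$.* Now $\rho$ agrees on all of $S$ with one isometry $\sigma$. Since $I_2$ is the smallest box containing $S$, we have $\sigma(I_2)\subseteq\Lambda$.

Suppose that a face of $I$, with outward normal $u$, lies on the surface of $\Lambda$. Choose $q\in S\cap I_1$ in the plane of that face. The neighbours of $q$ in $\Lambda$ lie in $I_2$, so $\sigma$ maps them into $\Lambda$. As $q$ and $\sigma(q)$ have equal degrees, it follows that $\sigma(q+u)\notin\Lambda$. The corresponding face of $\sigma(I)$ is therefore also on the surface.

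Consequently $\sigma(I_r)=\sigma(I)_r$ for $r=1,2$, and $\sigma$ identifies the fillings of $I$ with those of $\sigma(I)$. The restriction of $X$ to $\sigma(I)_2$ thus gives a filling of $I$ with boundary $w$. This filling is stable and has error $0$. So every stable filling with boundary $w$ has error $0$. □

The next lemma limits what a wrong fragment can gain from the randomness, in terms of the faults on its boundary.

**Lemma 3.** *Let $g$ have a density proportional to $\varphi(g-\gamma x)\psi(g)$, where $\psi$ favours $x$ and vanishes unless $x$ is $\gamma$-stable. Put $h=g-\gamma x$. With probability at least $1-n^{-13}$, every stable filling $f$ of every $I\in\mathcal B$ satisfies*
$$\langle h,v(f)\rangle\ \ge\ -\frac\gamma8\|v(f)\|_1-\frac{800\log n}{\gamma}\,k(f).\tag{5}$$

**Proof.** When $k(f)=0$, this follows from Lemma 2. Fix a box and a boundary $w$ with $k\ge1$ faults, and put $t=\gamma/8$ and $s=100k\log n$. Let $A$ be the set of $g$ for which $w$ has a stable filling that violates (5). For $g\in A$, write $v=v(g)$ for the common error of the stable fillings with boundary $w$. Then
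$$\langle h,v\rangle<-t\|v\|_1-s/t .$$
Define $J(g)=g+t\,v(g)$ on $A$.

The map $J$ is injective. Indeed, $\|J(g)-g\|_\infty\le\gamma/4$, so by $(*)$ the set $c(f)$ can be read off from $w$ and $J(g)$. Together with $w$, this set determines $v(g)$, and hence $g$. Moreover, $v$ takes finitely many values, so $J$ is a translation on each of finitely many measurable pieces. It therefore preserves Lebesgue measure.

The map $J$ also increases the density. The signs of the entries of $v$ give $\psi(J(g))\ge\psi(g)$. Since $\|v\|_2^2\le2\|v\|_1$, we have
$$\frac{\varphi(h+tv)}{\varphi(h)}=\exp\Big(-t\langle h,v\rangle-\frac{t^2}{2}\|v\|_2^2\Big)\ge e^{s}.$$
It follows that $1\ge\Pr[J(A)]\ge e^s\Pr[A]$, that is, $\Pr[A]\le n^{-100k}$. By Lemma 2, the total failure probability is at most
$$n^2\sum_{k\ge1}n^{84k-100k}\le n^{-13}.\qquad\square$$

We can now prove the main result. It holds for every compact conformation, and the algorithm knows neither $x$ nor $\psi$.

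**Theorem 1.** *Let $\gamma>0$ and $x\in\mathcal C$. Let $g$ have a density proportional to $\varphi(g-\gamma x)\psi(g)$, where $\psi$ favours $x$ and vanishes unless $x$ is $\gamma$-stable. Then the algorithm outputs exactly $x$ with probability at least $1-n^{-13}$. Its running time is $\exp(O(R^3+R^2\log n))$, which is $\exp(O(\log^3n))$ for fixed $\gamma$.*

**Proof.** Assume that (5) holds. Giving weight $1$ to the restriction of $X$ to each $I_2$ yields a feasible solution of value $2R^3\sum_{e\in x}(g_e-\gamma/2)$. Let $z$ be any feasible solution, and let $\Delta$ be this value minus the value of $z$. Put
$$V=\sum_{I,f}z_{I,f}\|v(f)\|_1 .$$

By (C1), $\sum_{I,f}z_{I,f}\,d_f(e)=2R^3$ for every pair $e$. Using this, and then the signs of $v(f)$, we get
$$\Delta=\sum_{I,f}z_{I,f}\sum_e\big(g_e-\tfrac\gamma2\big)v(f)_e=\sum_{I,f}z_{I,f}\Big(\langle h,v(f)\rangle+\frac\gamma2\|v(f)\|_1\Big).$$
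So (5) gives
$$\Delta\ge\frac{3\gamma}{8}V-\frac{800\log n}{\gamma}\sum_{I,f}z_{I,f}\,k(f).\tag{6}$$

Whether $(p,q)$ is a fault depends only on the beads at $p$ and $q$. By (C2), the total weight of the fillings of $I$ in which it is a fault is therefore a number $\beta_{pq}$, the same for all $I$ with $p,q\in I_2$. Let $F=\sum_{p,q}\beta_{pq}$. Every site lies in $R^3$ boxes, so (4) gives $R^3F\le6V$. Every site lies in at most $312R^2$ shells, so
$$\sum_{I,f}z_{I,f}\,k(f)\le312R^2F\le\frac{1872}{R}\,V .$$
Substituting this in (6) and using $R\ge10^7\gamma^{-2}\log n$, we obtain $\Delta\ge\gamma V/5$.

An optimal solution has $\Delta\le0$, and hence $V=0$. For every filling of positive weight, $c(f)$ then consists of exactly the contacts of $x$ that involve its core beads. By (C1), every bead is a core bead of some such filling. So the output is $x$. □

Theorem 1 applies both to widening the gap of a random chain and to selecting the random chains that already have one.

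**Theorem 2.** *Let $0<\gamma\le n$.*

*(a) Let $h$ be a random chain, let $x(h)$ be its compact contact map of least energy, and put $g=h+\gamma x(h)$. On input $g$, the algorithm outputs $x(h)$ with probability at least $1-n^{-13}$.*

*(b) Let $g$ be a random chain conditioned on having a $\gamma$-pronounced compact minimum. The algorithm outputs that minimum with probability at least $1-n^{-10}$.*

**Proof.** The map $x(h)$ is almost surely unique. Given $x(h)=x$, the vector $g$ in (a) has the density in Theorem 1, with $\psi$ the indicator of (2). This proves (a).

For (b), let $G$ be the set of vectors with a $\gamma$-pronounced minimum, and let $A\subseteq G$ be measurable. Split $A$ according to the minimum $x$, and substitute $g=h+\gamma x$ in each part. This gives
$$\int_A\varphi(g)\,dg=e^{-\gamma M_*-\gamma^2N/2}\;\mathbb E\big[U(h)\,\mathbf 1\{h+\gamma x(h)\in A\}\big],\tag{7}$$
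where $h$ is standard Gaussian and
$$U(h)=e^{-\gamma(M(h)-M_*)}\,\mathbf 1\{M(h)\ge M_*\}\le1 .$$
Apply (7) to $G$ and to the part of $G$ on which the algorithm fails. By (a), the conditional probability of failure is at most $n^{-13}/\mathbb E\,U$. The law of $M(h)$ has no atoms, so (3) with $s=1/n$ gives
$$\mathbb E\,U\ge e^{-1}\Big(\Phi\Big(\frac1{n\sqrt N}\Big)-\frac12\Big)\ge n^{-3}.\qquad\square$$

We now allow all conformations in $\mathbb Z^3$. A chain *designed* for a target contact map $x$ has $g=\gamma x+h$, with $h$ standard Gaussian. This is a random chain reweighted by $e^{\gamma\langle g,x\rangle}$, the Gaussian analogue of the design procedure of [17]. We say that $x$ has an *$(\varepsilon,\delta)$-gap* if $E(y)\ge E(x)+\delta n$ whenever $\|y-x\|_1>\varepsilon n$. Unlike (2), this condition asks nothing of conformations close to the target.

**Theorem 3.** *Fix $\gamma,\varepsilon,\delta>0$ and $B_0$. There is a randomized algorithm, running in time $\exp(O(\log^3n))$, that maps $g$ to a set of pairs $\hat x$ with the following property. For large $n$ and every target $x$, if $g$ is designed for $x$, then*
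$$\Pr\big[x\text{ has an }(\varepsilon,\delta)\text{-gap and }\|\hat x-x\|_1>4\varepsilon n\big]\le 1/n .$$

**Proof.** We split $g$ into two independent observations, a standard device (see, e.g., [6]). Draw a standard Gaussian vector $W$, and put
$$\eta=\delta/10,\qquad g'=g+\eta W,\qquad g''=g-W/\eta .$$
Then $g''=\gamma x+h''$, where $h''$ is independent of $g'$ and has independent centred Gaussian entries of variance $\tau^2=1+\eta^{-2}$.

In this proof $R=\lceil C\log n\rceil$ for a constant $C$ chosen below, and $I=\{1,\dots,R\}^3\subset\mathbb Z^3$. For each boundary $w$, let $b(w)\ge1$ be its number of beads. Find a filling $f$ with boundary $w$ that minimizes $B_0|c(f)|-\langle g',c(f)\rangle$. The set $c(f)$ is almost surely unique. Let $u_w$ be the vector with entries $d_f(e)c(f)_e/2$.

The algorithm maximizes $\sum_e(g''_e-\gamma/2)\theta_e$ over the vectors $\theta=\sum_wz_wu_w$ that satisfy
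$$z_w\ge0,\qquad\theta_e\le1,\qquad\|\theta\|_1\le3n,\qquad\sum_wz_w\,b(w)\le312n/R .$$
It outputs the pairs on which an optimal solution $\hat\theta$ exceeds $1/2$. The time bound follows as before.

Let $X'$ be a conformation of least energy for $g'$, with contact map $x'$. Suppose that $x$ has the gap and that $W$ obeys the bound in (1). Since $8\eta<\delta$, we then have $\|x'-x\|_1\le\varepsilon n$.

The vector $x'$ is feasible. To see this, consider the $R^3$ shifted partitions of $\mathbb Z^3$ into cubes of side $R$. In one of them the shells contain at most $312n/R$ beads of $X'$, counted with multiplicity. As $n>R^3$, every occupied cube has a bead in its shell. By Lemma 1(b), the restriction of $X'$ to such a cube and its shell is optimal for its boundary. The corresponding vectors $u_w$ sum to $x'$.

It remains to bound the noise. Given $g'$, the variable $\langle h'',u_w\rangle$ is centred Gaussian with variance at most $\tau^2\|u_w\|_1$. At most $n^{2b}$ boundaries have $b$ beads. So, with probability at least $1-4n^{-3}$,
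$$|\langle h'',u_w\rangle|\le\tau\sqrt{10\,b(w)\,\|u_w\|_1\log n}\qquad\text{for all }w.$$
By the Cauchy–Schwarz inequality, every feasible $\theta$ then satisfies
$$|\langle h'',\theta\rangle|\le\tau n\sqrt{9360\,(\log n)/R}\le\gamma\varepsilon n/4,$$
provided that $C$ is large enough.

The objective equals $\frac\gamma2\big(|x|-\|\theta-x\|_1\big)+\langle h'',\theta\rangle$. Comparing $\hat\theta$ with $x'$ gives $\|\hat\theta-x\|_1\le2\varepsilon n$. Rounding at most doubles this distance. □

We turn to the Metropolis algorithm. The hard targets are made of strands that cross each other, with no two strands touching more than once. The strands are joined by a routing argument of the kind used in three-dimensional circuit layout [14].

**Lemma 4.** *There is an absolute constant $C_0$ with the following property. Let $\ell=C_0m$ and $n=2m^2\ell$, and divide the chain into $2m^2$ consecutive windows of $\ell$ beads. Assign the labels $P_{j,a}$ and $Q_{j,b}$, where $1\le j,a,b\le m$, bijectively to the windows in any way. Then there is a conformation whose contacts are exactly the following $m^3$. For each $j,a,b$, the bead at offset $8(2a-b+m+1)$ in window $P_{j,a}$ touches the bead at offset $8a+1$ in window $Q_{j,b}$.*

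**Proof.** Each window begins, at offset $0$, with a U-shaped strand. We call the third coordinate the height.

- Strand $P_{j,a}$ starts at $(-8a,8j,0)$ and descends to height $-8a$. It runs horizontally to first coordinate $8(m+a)$, and rises to height $0$.
- Strand $Q_{j,b}$ starts at $(8(m+1-b),8j,0)$, steps to second coordinate $8j+1$, and descends to height $-8(m+b)$. It runs to first coordinate $8(2m+b)$, rises to height $0$, and steps back to second coordinate $8j$.

For each $j$, the strands of either kind are nested at spacing $8$. The only contacts occur where the descending part of $Q_{j,b}$ passes the bottom of $P_{j,a}$, and they have the stated offsets.

It remains to join each strand to the next without creating contacts. We work in units of four lattice steps, so that a connector must join some $(2\xi,2\zeta,0)$ to some $(2\xi',2\zeta',0)$. Two connectors *conflict* if they have the same $\zeta$ or the same $\xi'$. Each conflicts with fewer than $3m$ others. So we can give the connectors levels $\kappa\in\{H+1,\dots,H+3m\}$, with conflicting connectors on different levels. The integer $H$ is chosen below.

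Route a connector through the points
$$(2\xi,2\zeta,0),\ (2\xi,2\zeta,2\kappa),\ (2\xi,2\zeta+1,2\kappa),\ (2\xi'+1,2\zeta+1,2\kappa),$$
$$(2\xi'+1,2\zeta+1,2\kappa+1),\ (2\xi'+1,2\zeta',2\kappa+1),\ (2\xi',2\zeta',2\kappa+1),\ (2\xi',2\zeta',0).$$
The parities of the coordinates and the choice of levels make these paths disjoint. In the original units they therefore have no contacts.

A strand and its connector together have an even number of steps. This number lies between $16H$ and $16H+C_1m$, for an absolute even constant $C_1$. Take $H=C_1m$ and $\ell=17C_1m$. In any four-step unit of the connector's initial ascent, the middle two steps can be replaced by a step along the first axis, two steps up, and a step back. This adds two steps and no contact. There are at least $2H$ such units, so the length can be made exactly $\ell$. The last strand is continued vertically to the end of its window. □

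Call $x$ a *random target* if it is the contact map in Lemma 4 for a uniformly random assignment of the labels.

**Lemma 5.** *There is a constant $K_0$ such that, whenever $K_0\le K\le m^2/2$, a random target $x$ and any fixed contact map $y$ satisfy*
$$\Pr\big[|x\cap y|\ge K\big]\le K^{-K/4}+m^{-\sqrt K/2}.$$

**Proof.** Form a multigraph on the windows from the contacts of $y$ that join different windows at offsets of the form in Lemma 4. Its degrees are at most $5\ell$. The offsets of an edge determine $a$, $b$, and which end must carry a $P$ label. The edge belongs to $x$ exactly when its ends are labelled $P_{j,a}$ and $Q_{j,b}$ for some $j$.

Any $K$ edges of $x\cap y$ form a simple bipartite graph. Suppose that it has $r$ components, with $2+u_1,\dots,2+u_r$ vertices, and put $u=\sum u_i$. Then
$$K\le\sum_i(1+u_i/2)^2\le r+u+u^2/4 .$$
For $K\ge16$, this forces $r\ge K/2$ or $u\ge\sqrt K$.

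A spanning forest of this graph has $r+u$ edges and $2r+u\le2K\le m^2$ vertices. By choosing the roots, sizes, shapes and edges of the trees, we see that the multigraph contains at most
$$\frac{1}{r!}\,(2m^2)^r\,(2\cdot4\cdot5\ell)^{r+u}$$
such forests. If a given forest lies in $x$, all its labels are determined by one value of $j$ for each tree. This has probability at most $m^r(m^2)^{-(2r+u)}$.

With $D=80C_0$, the product of these two bounds is at most $D^r(D/m)^u/r!$. When $K_0$ is large, so is $m$. The terms with $r\ge K/2$ then sum to at most $4(2eD/K)^{K/2}\le K^{-K/4}$. The terms with $u\ge\sqrt K$ sum to at most $2e^D(D/m)^{\sqrt K}\le m^{-\sqrt K/2}$. □

A *move set* is any symmetric stochastic matrix $q$ on the conformations, taken up to translation. At temperature $T$, the Metropolis algorithm proposes $Y'$ from $Y$ with probability $q(Y,Y')$, and accepts with probability $\min\{1,e^{(E(y)-E(y'))/T}\}$. The moves need not be local.

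**Theorem 4.** *Fix $\gamma,T>0$ and $B_0$. There is $\alpha>0$ such that the following holds for all large $m$, with $n$ as in Lemma 4. Fix any vector $h$ and any move set. Draw a random target $x$, and run the Metropolis algorithm for $g=\gamma x+h$, starting from the Boltzmann distribution of the undesigned chain $h$. With probability at least $1-n^{-\alpha\log n}$, every conformation visited in the first $n^{\alpha\log n}$ steps has fewer than*
$$K=\Big\lfloor\Big(\frac{T\log m}{4\gamma}\Big)^2\Big\rfloor$$
*of the $\Theta(n)$ contacts of $x$. In particular, the same bound holds for some fixed target.*

**Proof.** Let $\pi_0$ be the initial distribution, and put $\lambda=\gamma/T$. The measure $\mu(Y)=\pi_0(Y)e^{\lambda|x\cap y|}$ is invariant for the algorithm, and $\pi_0\le\mu$. Hence the distribution at every time is at most $\mu$.

The probability that a given step leads from fewer than $K$ contacts of $x$ to at least $K$ is therefore at most
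$$e^{\lambda K}\sum_{Y,Y'}\pi_0(Y)\,q(Y,Y')\,\mathbf 1\{|x\cap y'|\ge K\}.$$
Neither $\pi_0$ nor $q$ depends on $x$. By Lemma 5, the average of this quantity over $x$ is at most
$$e^{\lambda K}\big(K^{-K/4}+m^{-\sqrt K/2}\big)\le e^{-K}+m^{-\sqrt K/4}=e^{-\Omega(\log^2n)} .$$
Here we used $\lambda\sqrt K\le(\log m)/4$, and that $K$ is large. Lemma 5 gives the same bound for the initial conformation. Summing over the steps proves the theorem. □

## 4. Discussion

The conjecture of Šali, Shakhnovich and Karplus contains two sufficiency claims: that a pronounced minimum makes the search easy, and that the Metropolis algorithm is able to carry it out.

Theorem 2(b) proves the first claim for compact conformations, with quasi-polynomial time as the meaning of easy. Its setting follows their experiment, in which random chains are drawn and those with a pronounced minimum are singled out. For $\gamma\le1$, formulas (1) and (7) show that the selected fraction is at least $n^{-3}e^{-O(\gamma n)}$. An arbitrarily small amount of selection per bead is thus enough. Our notion of a pronounced minimum is, however, stronger than a gap between the two lowest levels alone. It requires the gap to grow with the number of contacts lost, and it requires depth.

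Theorem 2(a) also shows why the manner of widening the gap matters. The change studied in [13] leaves every other conformation as it was, so it gives a search no guidance. Strengthening the native contacts lowers every conformation that contains a native fragment. A fragment of side $R$ gains energy of order $\gamma R^3$, while its boundary is described by $O(R^2\log n)$ bits. It can be told apart from chance once $\gamma^2R^3$ exceeds a large multiple of $R^2\log n$, which explains our choice of $R$.

Theorem 4 concerns the second claim. Take $B_0=\gamma/2$ there. Then
$$E(y)-E(x)=\tfrac\gamma2\|x-y\|_1+\langle h,x-y\rangle .$$
For $h=0$ this is an energy of Gō type [18], whose two lowest levels differ by at least $\gamma/2$. For Gaussian $h$ and $\gamma\ge18/\varepsilon$, inequality (1) gives an $(\varepsilon,1)$-gap with high probability, so Theorem 3 applies. In both cases $\gamma$ may be any large constant, and the Metropolis algorithm still fails in polynomial time to form more than $O(\log^2 n)$ native contacts.

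This refutes the sufficiency claim in the polynomial-time, constant-temperature form stated in [13], provided that conformations with the same contact map count as one state. It does not contradict the simulations of [10], which used short chains with compact targets.

## 5. Concluding remarks

We have shown that a constant margin per contact, however small, lets one compute the compact native state of a Gaussian lattice protein exactly in quasi-polynomial time. The results are asymptotic, and our constants are far too large to say anything about chains of biological length.

Several questions remain. We have not shown that a gap is necessary, and we do not know whether the depth condition can be removed from Theorem 2(b). Theorem 4 uses non-compact targets and a fixed temperature, so it leaves open whether the chains of Theorem 2 can be folded in polynomial time. It would also be of interest to find a physically natural move set with which the Metropolis algorithm folds them in quasi-polynomial time.
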